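# Randomized dynamic self-triggered control: the largest average sampling interval that hybrid Lyapunov functions can guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) based on hybrid Lyapunov functions knows the plant only through a list of parameter sets $(\epsilon_i,\gamma_i,L)$ and through sampled values of a Lyapunov function. We ask which average sampling interval can be guaranteed for all plants consistent with such a list, at a prescribed decay rate below $\max_i\epsilon_i$. For parameter sets that share the same functions and satisfy $\epsilon_i<2\gamma_i$, we determine the supremum exactly in the disturbance-free case. It is approached by drawing each interval as a dead time plus a truncated exponential time, subject to a veto by a scalar dynamic variable. The decay rate and input-to-state stability hold for every outcome of the draws, and the average holds almost surely. No sampling rule can guarantee more, even if it is event-triggered and designed for the actual plant. Deterministic STC guarantees strictly less whenever the optimal law is not a constant. This is always so for a single parameter set, and in an example the gain from randomization is 25%.

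## I. Introduction

When a feedback loop is closed over a shared network, its long-run load is determined by the average time between samples. For nonlinear plants, admissible sampling intervals are commonly obtained from the hybrid Lyapunov functions of [3], [4]. These turn two dissipation inequalities into an explicit bound $T_{\max}$.

Hertneck and Allgöwer [1], [2] combined this technique with a dynamic variable, an idea that goes back to dynamic event-triggering [5]. Their self-triggered control (STC) mechanisms store several parameter sets for the dissipation inequalities. Whenever the Lyapunov function lies below a filtered or prescribed reference, they spend the difference on the longest interval that one of the sets certifies. The savings in simulations are large. The theorems of [1], however, promise only a fall-back interval below $T_{\max}$. This raises a question: *what is the largest average sampling interval that can be guaranteed from the stored parameter sets, and does the dynamic variable help to reach it?*

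The closest earlier results are sufficient conditions. The bound $T_{\max}$ is refined in [6], and occasional longer intervals are admitted under averaging constraints in [7], [8]. Random intervals are studied in [9], [10], where they model an imperfect network. Long-run sampling performance is optimized for one given plant in [11], by finite abstractions of a linear model, and in [12], by reinforcement learning. In optimization, Altschuler and Parrilo [13] showed that random step sizes accelerate gradient descent on separable, smooth, strongly convex functions. We borrow their view of randomization as a hedge against the worst case. The function class, the optimal law and the proofs are different here.

This article answers the question for parameter sets that share the same functions. Its contributions are the following.

(1) We define a number $T_{\rm ran}$ by a scalar minimization of an explicit integral. For every $T<T_{\rm ran}$, a randomized dynamic STC mechanism has an average interval above $T$ almost surely in the absence of disturbances. Its decay rate and its input-to-state stability (ISS) do not depend on the draws. With an offset in the reference, the expected interval degrades only gradually under persistent disturbances that are independent of the draws.

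(2) If $\epsilon_i<2\gamma_i$ for all sets, then $T_{\rm ran}$ is optimal. For every $T>T_{\rm ran}$, there is one globally Lipschitz planar plant on which no sampling sequence achieves the decay rate with an average interval above $T$. In the worst case, neither a model nor continuous monitoring improves on random draws.

(3) Under the same condition, deterministic STC with arbitrary memory is limited by a second number $T_{\rm det}\le T_{\rm ran}$. For one parameter set the inequality is strict, and periodic sampling already reaches $T_{\rm det}$. Memory alone then does not improve the guarantee, nor does randomization alone, but their combination does.

Section II states the problem. Section III develops hybrid Lyapunov functions for random intervals, and Section IV presents the mechanism. Section V contains the converse results. An example and conclusions follow in Sections VI and VII, and the proofs are collected in the Appendix.

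*Notation.* We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathbb E$ for expectation. The plane is identified with $\mathbb C$.

## II. Setup

### A. System model

Let $0=t_0<t_1<\dots$ be the sampling instants and $h_j=t_{j+1}-t_j$. As in [1], the state $x$ and the error $e=x(t_j)-x$ obey

$$\dot x=f(x,e,w),\qquad \dot e=-f(x,e,w)\quad\text{on }[t_j,t_{j+1}),\qquad e(t_j)=0. \tag{1}$$

We call $f$ the plant, although it includes the controller. Every $f$ arises in this way, for instance with the controller $u=x$. We assume that $f$ is continuous, that the disturbance $w$ is measurable and bounded, and that solutions are unique. The case $w=0$ is called nominal. A *hold solution* starts with $e=0$ and is never resampled, and $\tau$ denotes the time since its start.

**Assumption 1.** Constants $L>0$ and $(\epsilon_i,\gamma_i)\in\mathbb R\times\mathbb R_{>0}$, $i=1,\dots,n$, are given, with $\epsilon_1=\max_i\epsilon_i>0$. There exist locally Lipschitz, positive definite, radially unbounded functions $V$ and $W$, a continuous $H\ge0$ and $\alpha_w\in\mathcal K_\infty$ such that, for all $i$, all $w$ and almost all $(x,e)$,

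$$\langle\nabla W(e),-f(x,e,w)\rangle\le LW(e)+H(x,e,w), \tag{2}$$

$$\langle\nabla V(x),f(x,e,w)\rangle\le-\epsilon_iV(x)-H^2(x,e,w)+\gamma_i^2W^2(e)+\alpha_w(|w|). \tag{3}$$

This is [1, Assumption 1] for $n$ parameter sets, with the restriction that the sets share $W$, $H$ and $L$ as well as $V$ and $\alpha_w$. The $\epsilon_i$ with $i>1$ may be negative. By continuity, (2) and (3) extend to Clarke gradients, so they hold at almost all times along solutions. We put $\bar\alpha=\alpha_w(\|w\|_\infty)$.

### B. Problem statement

Fix a rate $\epsilon_{\rm ref}\in(0,\epsilon_1)$. In the nominal case we require, as in [1, Section IV-C], that

$$V(x(t))\le e^{-\epsilon_{\rm ref}t}\,V(x(0))\qquad\text{for all }t\ge0. \tag{4}$$

**Definition 1.** A possibly randomized sampling mechanism *guarantees* $T$ if, in the nominal case, for every plant satisfying Assumption 1 and every $x(0)$, inequality (4) holds for every outcome of the draws and $\liminf_j t_j/j\ge T$ holds almost surely.

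We seek the supremum of the values that can be guaranteed. The constants in Assumption 1 are fixed, while the dimension and the functions are arbitrary.

## III. Hybrid Lyapunov functions for random sampling intervals

We first let the hybrid Lyapunov function change its parameter set within an interval. We then use it to bound $V$ at a random time.

### A. Switching between parameter sets

Put $D_i(q)=q^2+(2L+\epsilon_i)q+\gamma_i^2$ and $U=V+qW^2$, with a weight $q(\tau)\ge0$. Since $2qWH-H^2\le q^2W^2$, Assumption 1 gives the estimate of [3], [4]:

$$\dot U\le-\epsilon_iU+\big(\dot q+D_i(q)\big)W^2+\bar\alpha\qquad\text{for every }i. \tag{5}$$

It also holds for convex combinations of the pairs $(\epsilon_i,\gamma_i^2)$. Along hold solutions $W=O(\tau)$, so $U(0^+)=V(0)$ whenever $q=O(1/\tau)$.

Let $T_{\max}=\int_0^\infty dq/D_1(q)$, which is $T_{\max}(\gamma_1,L+\epsilon_1/2)$ in the notation of [1]. The fall-back interval is $t_{\min}=\delta T_{\max}$ with $\delta\in(0,1)$. Put $\mu=2(L+\gamma_1)$. Use (5) first with $\dot q=-D_1(q)$, $q(0^+)=\infty$, and then with $q\equiv\gamma_1$. This gives

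$$V(\tau)\le e^{-\epsilon_1\tau}V(0)+\bar\alpha\,(1-e^{-\epsilon_1\tau})/\epsilon_1\qquad(\tau\le T_{\max}), \tag{6}$$

$$V(\tau)\le e^{\mu\tau}\big(V(0)+\bar\alpha/\mu\big)\qquad(\tau\ge0). \tag{7}$$

In particular, hold solutions exist for all $\tau\ge0$.

The whole list is summarized by the concave increasing function

$$\psi(y)=\min_i\,(\gamma_i^2y-\epsilon_i),$$

since in the nominal case (3) reads $\dot V\le V\psi(W^2/V)-H^2$. For a number $\lambda$ we always write $\sigma=\lambda/2-L$ and $s=\sigma_+$. Define

$$\mathcal I=\{\lambda>-\epsilon_1:\ \psi(y)-s^2y\ge\lambda\ \text{ for some }y>0\}.$$

These are the rates above $-\epsilon_1$ at which (2) and (3) allow $V$ and $W^2$ to grow together. For $\lambda\in\mathcal I$ and $q\ge0$, let $J_\lambda=\{i:\lambda+\epsilon_i>0\}$, $N_i(q)=q^2-2\sigma q+\gamma_i^2$ and

$$y_\lambda(q)=\max_{i\in J_\lambda}\frac{\lambda+\epsilon_i}{N_i(q)},\qquad k_\lambda(q)=\frac{y_\lambda(q)}{1+qy_\lambda(q)}=\max_{i\in J_\lambda}\frac{\lambda+\epsilon_i}{D_i(q)}. \tag{8}$$

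Let $i(q)$ be the smallest maximizing index. It selects the parameter set to be used when the weight equals $q$. Finally, put $y^*=y_\lambda(s)$ and

$$\begin{aligned}\tau_0(\lambda)&=\int_s^\infty\frac{dq}{D_{i(q)}(q)}, &\Psi(\lambda)&=\log(1+sy^*)+\int_s^\infty k_\lambda(q)\,dq,\\ \tau_1(\lambda)&=\int_0^\infty\frac{dq}{D_{i(q)}(q)}, &\Phi(\lambda)&=\int_0^\infty k_\lambda(q)\,dq.\end{aligned} \tag{9}$$

**Lemma 1.** The set $\mathcal I$ is an interval with $(-\epsilon_1,2L]\subset\mathcal I\subset(-\epsilon_1,\mu)$. The denominators in (8) are positive, and the four functions in (9) are continuous on $\mathcal I$. Moreover, $y_\lambda(q)$ is the smallest positive solution of

$$\psi(y)+(q^2-2\sigma q)\,y=\lambda. \tag{10}$$

*Proof.* See Appendix A.

The two numbers announced in the introduction are

$$T_{\rm ran}=\inf_{\lambda\in\mathcal I,\ \lambda>-\epsilon_{\rm ref}}\frac{\Psi(\lambda)}{\lambda+\epsilon_{\rm ref}},\qquad T_{\rm det}=\inf_{\lambda\in\mathcal I,\ \lambda>-\epsilon_{\rm ref}}\frac{\Phi(\lambda)}{\lambda+\epsilon_{\rm ref}}. \tag{11}$$

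### B. A dead time followed by an exponential time

Call $(\lambda,\gamma)$ a *design* if $\lambda\in\mathcal I$, $\gamma>s$, and $\gamma^2$ lies between the one-sided derivatives of $\psi$ at $y^*$. With $u$ uniform on $(0,1)$, a design defines the random interval

$$\xi=\tau_0(\lambda)+b\log(1/u),\qquad b=\frac{s}{\gamma^2-s^2}. \tag{12}$$

Its mean is $m=\tau_0+b$. It is constant exactly when $\lambda\le2L$.

**Proposition 1.** Let Assumption 1 hold. For every design there is a constant $C_0$, independent of the plant, such that every hold solution satisfies

$$\mathbb E\big[e^{-\lambda\xi}V(\xi)\big]\le e^{-\Psi(\lambda)}V(0)+C_0\bar\alpha. \tag{13}$$

*Proof.* See Appendix B.

In the nominal case, Jensen's inequality turns (13) into

$$\mathbb E\log\frac{V(\xi)}{V(0)}\le\lambda m-\Psi(\lambda). \tag{14}$$

The required rate is therefore met on average if $\Psi(\lambda)=(\lambda+\epsilon_{\rm ref})m$. We call such a design *balanced*.

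**Proposition 2.** A balanced design exists, and its mean is $m=T_{\rm ran}$.

*Proof.* See Appendix C.

## IV. A randomized dynamic STC mechanism with ISS guarantees

Independent draws from (12) may violate (4), because a run of long intervals has positive probability. Algorithm 1 prevents this by using the reference variable of [1] as a veto. Its parameters are a balanced design, a small $\theta\in(0,1)$ and an offset $c_w\ge0$. Put $\bar h=\tau_0+b\log(1/\theta)$ and $\eta_0=V(x(0))$.

> **Algorithm 1** (executed at $t_j$)
>
> 1. Measure $V_j=V(x(t_j))$ and draw $u_j$ uniformly from $(0,1)$, independently of the past.
> 2. If $u_j>\theta$ and $e^{(\mu+\epsilon_{\rm ref})\bar h}\,V_j\le\eta_j+c_w$, set $h_j=\tau_0+b\log(1/u_j)$.
> 3. Otherwise set $h_j=t_{\min}$.
> 4. Set $\eta_{j+1}=e^{-\epsilon_{\rm ref}h_j}\eta_j$.

**Theorem 1.** Let $T<T_{\rm ran}$. For every sufficiently small $\theta$ there are constants $K,C>0$ and $r,\varrho\in(0,1)$ such that Algorithm 1 has the following properties for every plant satisfying Assumption 1, every $x(0)$ and every $c_w\ge0$.

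(i) For every disturbance and every outcome of the draws,
$$V(x(t))\le e^{-\epsilon_{\rm ref}t}V(x(0))+c_w+K\bar\alpha\qquad(t\ge0).$$

(ii) If $w=0$, then almost surely $\lim_j t_j/j$ exists and exceeds $T$.

(iii) If $c_w>0$ and $w$ does not depend on the draws, then
$$\mathbb Eh_j\ge T-C\varrho^{\,j}-C(\bar\alpha/c_w)^r.$$

In particular, Algorithm 1 with $c_w=0$ guarantees $T$.

*Proof.* See Appendix D.

**Remark 1.** The intervals lie in a compact subset of $(0,\infty)$, the variable $\eta$ decays exponentially, and $|e(t)|\le|x(t)|+|x(t_j)|$. For $c_w=0$ and the stated initialization, (i) therefore gives ISS in the sense of [1], uniformly in the draws. No disturbance bound is used, and the online effort does not depend on $n$.

## V. Limits on the guaranteed average interval

This section assumes

$$\epsilon_i<2\gamma_i\qquad(i=1,\dots,n). \tag{15}$$

To interpret (15), consider the scalar loop $f=-\epsilon x-\gamma e$ with $\epsilon,\gamma>0$. It satisfies Assumption 1 with $V=\epsilon x^2$, $W=|e|$, $H=|f|$ and any $L$. For this loop, (15) fails exactly when every sampling period is stabilizing.

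### A. Arbitrary sampling rules

**Theorem 2.** Let (15) hold and $T>T_{\rm ran}$. There is a globally Lipschitz planar plant that satisfies Assumption 1 with

$$V=|x|^{2p},\qquad W=\sqrt{\bar y}\,|e|^p \tag{16}$$

for some integer $p\ge2$ and some $\bar y>0$, and that has the following property. In the nominal case, for every $x(0)\ne0$, every sampling sequence with $\sup_je^{\epsilon_{\rm ref}t_j}V(x(t_j))<\infty$ satisfies $\limsup_jt_j/j\le T$.

*Proof.* See Appendices E and F.

Under (15), the supremum sought in Section II is thus $T_{\rm ran}$. Theorem 2 concerns all sequences, so it also covers event-triggered rules designed with full knowledge of the plant.

### B. Deterministic STC

**Theorem 3.** Let (15) hold and $T>T_{\rm det}$. There are $V$ and $W$ of the form (16) with the following property. Take any deterministic mechanism $h_j=\Gamma_j(x(t_0),\dots,x(t_j))$ whose intervals have a positive lower bound, any $x(0)\neq0$ and any $K\ge1$. Then some plant satisfying Assumption 1 with these $V$ and $W$ has, in the nominal case,

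$$V(x(t))>Ke^{-\epsilon_{\rm ref}t}V(x(0))\ \text{ for some }t,\qquad\text{or}\qquad\limsup_jt_j/j\le T.$$

*Proof.* See Appendix G.

The theorem applies in particular to the two filter mechanisms and the reference function mechanism of [1, Section IV].

**Corollary 1.** We have $T_{\rm det}\le T_{\rm ran}$, with strict inequality if a balanced design has $b>0$. This is always the case for $n=1$. Dropping the index, one then has

$$T_{\rm det}=\frac{\mu+\epsilon}{\mu+\epsilon_{\rm ref}}\,T_{\max},\qquad T_{\rm ran}=\min_{0<s<\gamma}\frac{(2L+2s+\epsilon)\displaystyle\int_s^\infty\frac{dq}{D(q)}+\log\frac{D(s)}{\gamma^2-s^2}}{2L+2s+\epsilon_{\rm ref}},$$

and periodic sampling guarantees $T_{\rm det}$.

*Proof.* See Appendix H.

**Remark 2.** The dynamic variable cannot be dropped. For $T>T_{\rm det}$, Appendices F and G provide a plant whose nonzero hold solutions all satisfy $V(T)>e^{-\epsilon_{\rm ref}T}V(0)$. Every state can be an initial state. A rule that draws $h_j$ from a law depending only on $x(t_j)$ must therefore keep $h_j<T$ at all nonzero states in order to ensure (4).

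## VI. Numerical example

Consider one parameter set with $\gamma=1$. For $W=|e|$ and $H=|f|$, the constant $L$ can be taken arbitrarily small [2]. Table I evaluates Corollary 1 in the limit $L,\epsilon_{\rm ref}\to0$. In this limit the bound of [4] is $\pi/2\approx1.57$.

**Table I.** Guaranteed average intervals and the optimal law, rounded.

| $\epsilon$ | fall-back of [1], $\delta\to1$ | $T_{\rm det}$ | $T_{\rm ran}$ | dead time $\tau_0$ | exponential mean $b$ |
|---|---|---|---|---|---|
| 0.1 | 1.52 | 1.60 | 1.73 | 1.07 | 0.65 |
| 0.5 | 1.36 | 1.70 | 2.03 | 0.84 | 1.19 |
| 1 | 1.21 | 1.81 | 2.27 | 0.71 | 1.57 |

For $\epsilon=1$, randomization gains 25% over the best deterministic guarantee $T_{\rm det}=\pi/\sqrt3$, and 45% over [4]. This class contains the loop $\dot x=-x(t_j)$, which is unstable for every constant period above 2. Algorithm 1 nevertheless stabilizes the whole class with an average interval close to 2.27.

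## VII. Conclusion

For parameter sets with common functions that satisfy (15), the supremum of the average sampling intervals that can be guaranteed is $T_{\rm ran}$. Random draws supply the average, and the dynamic variable makes the stability guarantee hold for every outcome.

The result concerns the worst case, and on a benign plant the mechanisms of [1] may sample less often than Algorithm 1. The extremal plants use non-quadratic functions, so larger values are not excluded if $V$ is known to be quadratic and $W$ a norm. We also leave open the optimal value without (15), and for parameter sets with different functions $W$.

## Appendix: Proofs

### A. Proof of Lemma 1

The inequality defining $\mathcal I$ remains true when $\lambda$ decreases. It can be met for $\lambda\le2L$ because $\psi$ is unbounded. If it holds at $y'$, then $(\gamma_i^2-s^2)y'\ge\lambda+\epsilon_i$ for all $i$. Hence $\gamma_i>s$ for $i\in J_\lambda$, and $i=1$ gives $\lambda<\mu$. For $q\ge0$ we have $N_i(q)\ge\gamma_i^2-s^2$ and $D_i=N_i+(\lambda+\epsilon_i)q$, so the denominators are positive.

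The difference of the two sides of (10) is $\min_i[N_i(q)y-\lambda-\epsilon_i]$. All terms are nonnegative at $y'$. Thus $y_\lambda(q)\le y'$, and the terms with $i\notin J_\lambda$ are nonnegative on $[0,y']$. The minimum over $J_\lambda$ is negative below $y_\lambda(q)$ and zero at $y_\lambda(q)$. This proves the claim on (10).

For $\lambda'\le\lambda$ in $\mathcal I$, the last maximum in (8) for $k_{\lambda'}$ may be taken over the fixed set $J_\lambda$. On this set $1/D_i=O(1/(1+q^2))$, and two different parameter sets tie at only finitely many $q$. Continuity follows by dominated convergence. Evaluating $k_\lambda$ at the maximizing index for $\lambda'$ also gives

$$\Phi(\lambda)\ge\Phi(\lambda')+(\lambda-\lambda')\,\tau_1(\lambda'), \tag{17}$$

which is used in Appendix G. ∎

### B. Proof of Proposition 1

Let $q$ solve

$$\dot q=-D_{i(q)}(q),\qquad q(0^+)=\infty. \tag{18}$$

Then $q\sim1/\tau$ as $\tau\to0$, and $q$ reaches $s$ at time $\tau_0$. By (5), $\dot U\le-\epsilon_{i(q)}U+\bar\alpha$. Since $\int_0^{\tau_0}(\lambda+\epsilon_{i(q)})\,d\tau=\int_s^\infty k_\lambda\,dq$, we obtain

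$$e^{-\lambda\tau_0}U(\tau_0)\le\exp\Big(-\int_s^\infty k_\lambda\,dq\Big)V(0)+C_0'\bar\alpha \tag{19}$$

with a constant $C_0'$ determined by the design. If $s=0$, this is (13).

If $s>0$, keep $q=s$ after $\tau_0$. Put $\nu=1/b$ and $\epsilon=\gamma^2y^*-\psi(y^*)$. The pair $(\epsilon,\gamma^2)$ describes a supporting line of $\psi$, so it is a convex combination of the given pairs. By (10) at $q=s$, we have $\lambda+\epsilon=(\gamma^2-s^2)y^*=\nu sy^*$. Also $s^2+2Ls+\gamma^2=s(\lambda+\nu)$. Hence (5) becomes

$$\dot U\le-\epsilon V+s(\lambda+\nu)W^2+\bar\alpha=(\lambda+\nu)U-\nu(1+sy^*)V+\bar\alpha.$$

Multiply by $e^{-(\lambda+\nu)(\tau-\tau_0)}$, integrate, and use $U\ge0$:

$$(1+sy^*)\int_0^\infty\nu e^{-(\lambda+\nu)t}\,V(\tau_0+t)\,dt\le U(\tau_0)+\frac{\bar\alpha}{\lambda+\nu}.$$

The integral equals $e^{\lambda\tau_0}\mathbb E[e^{-\lambda\xi}V(\xi)]$, so (19) gives (13). ∎

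### C. Extremal profiles and proof of Proposition 2

For a real input $q(\tau)$ and a slack $\iota\ge0$, consider

$$\frac{\dot v}{v}=\psi(y)-q_+^2y-\iota,\qquad\frac{\dot y}{y}=2(L+q)-\psi(y)+q_+^2y,\qquad v(0)=1. \tag{20}$$

The functions $V=v$, $W=\sqrt{yv}$ and $H=q_+W$ satisfy $\dot W\le LW+H$ and $\dot V=V\psi(W^2/V)-H^2-\iota V$. The slack only multiplies $v$ by $e^{-\iota\tau}$. In this subsection we take $\iota=0$.

Let $\lambda\in\mathcal I$, let $q$ solve (18) until it reaches $0$, and put $y=y_\lambda(q)$. Differentiating (8) gives the first identity below. By (10), it is the second equation of (20), and the first equation of (20) becomes the second identity:

$$\frac{\dot y}{y}=2(q-\sigma)(1+qy),\qquad\frac{\dot v}{v}=\lambda-2q(q-\sigma)y. \tag{21}$$

It follows that $\frac{d}{d\tau}\log(1+qy)=2q(q-\sigma)y-\lambda-\epsilon_{i(q)}$. Since $y\sim(\lambda+\epsilon_1)\tau^2$ as $\tau\to0$, integration yields

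$$\log v(\tau)=\lambda\tau-\log(1+qy)-\int_q^\infty k_\lambda. \tag{22}$$

A *profile* is a positive solution of (20) on $(0,\bar\tau]$ or $(0,\infty)$, with locally Lipschitz $q$, that starts in this way for some $\lambda$. The *long profile* for $\lambda$ follows (18) until $\tau_0$ and continues as follows.

- If $\sigma\ge0$, keep $q=\sigma$. Then $y$ stays at $\bar y:=y^*$ and $\dot v/v=\lambda>0$.
- If $\sigma<0$, then $q(\tau_0)=0$ and $\psi(y^*)=\lambda<2L$. Choose $\bar y$ with $\lambda_+<\psi(\bar y)<2L$. Choose $q\le0$ so that $\dot y/y=\min\{2L-\psi(y),A\sqrt{\bar y-y}\}$, with $A$ so large that $q$ is continuous at $\tau_0$. Then $q$ is Lipschitz after $\tau_0$, and $y$ reaches $\bar y$ in finite time and stays there. Moreover $\dot v/v=\psi(y)\ge\lambda$.

By (21) and (22), $\log v-\lambda\tau$ decreases on $[0,\tau_0]$ to $-\Psi(\lambda)$. It does not decrease afterwards. The long profile therefore satisfies

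$$\log v(\tau)\ge\lambda\tau-\Psi(\lambda)\qquad\text{for all }\tau\ge0. \tag{23}$$

*Existence of a balanced design.* The pairs $(y,\gamma)$ with $y>0$ and $\gamma^2$ between the one-sided derivatives of $\psi$ at $y$ form a continuous staircase curve. Along it, define $\lambda$ by $\lambda+s^2y=\psi(y)$. Then $\lambda\in\mathcal I$ depends continuously on $y$, and $\lambda\to-\epsilon_1$ as $y\to0$.

Consider the maximal initial piece of the curve on which $\gamma>s$. There, concavity gives $\psi(y')-s^2y'<\lambda$ for $y'<y$. So $y=y^*$, and $(\lambda,\gamma)$ is a design. The quantity $(\lambda+\epsilon_{\rm ref})m-\Psi(\lambda)$ is continuous on this piece and negative near its start.

Towards the end of the piece, $\gamma^2-s^2\to0$. This follows from continuity if the piece is bounded. Otherwise it follows from the boundedness of $(\gamma^2-s^2)y=\lambda+\epsilon$, with $\epsilon$ as in Appendix B. Hence $s$ stays away from zero and $b\to\infty$. Now

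$$sy^*\le(\mu+\epsilon_1)b,\qquad k_\lambda(q)\le\min\Big\{\frac1q,\ \frac{\mu+\epsilon_1}{(q-s)^2}\Big\},$$

so $\Psi=O(\log b)$, whereas $(\lambda+\epsilon_{\rm ref})m\ge2Lb$. The intermediate value theorem gives a balanced design.

*Its mean.* Since $\Psi>0$, a balanced design has $\lambda>-\epsilon_{\rm ref}$, and so $m\ge T_{\rm ran}$. Appendix B uses only the differential inequalities for $V$ and $W$, together with $W=O(\tau)$. Thus (14) applies to the long profile for any $\lambda'\in\mathcal I$. With (23) it gives $\lambda'm-\Psi(\lambda')\le-\epsilon_{\rm ref}m$. Hence $m\le T_{\rm ran}$. ∎

### D. Proof of Theorem 1

Put $R(t)=e^{-\epsilon_{\rm ref}t}V(x(0))+c_w$. Then $R(t_j)=\eta_j+c_w$ and $R(t+\tau)\ge e^{-\epsilon_{\rm ref}\tau}R(t)$.

*Part (i).* Let $K=\max\{1/\epsilon_1,e^{\mu\bar h}/\mu\}$ and suppose $V_j\le R(t_j)+K\bar\alpha$. In a fall-back step, (6) preserves the bound $V\le R+K\bar\alpha$ because $\epsilon_1>\epsilon_{\rm ref}$. In any other step $h_j\le\bar h$, and (7) together with the test in Line 2 gives

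$$V(x(t))\le e^{-\epsilon_{\rm ref}\bar h}R(t_j)+K\bar\alpha\le R(t)+K\bar\alpha\qquad\text{on }[t_j,t_{j+1}].$$

Induction proves (i).

*Parts (ii) and (iii).* Let $\ell=\lambda+\epsilon_{\rm ref}>0$, and let $\mathbb E'$ denote expectation over $u$ conditional on $u>\theta$. Then

$$\mathbb E'\xi=m-\frac{\theta}{1-\theta}\,b\log\frac1\theta.$$

Put $M=e^{-\Psi}/(1-\theta)$ if $b>0$, and $M=e^{-\Psi}$ if $b=0$. Proposition 1 gives $\mathbb E'[e^{-\lambda\xi}V(\xi)]\le MV(0)+C_1\bar\alpha$. Here and below, the constants $C_i$ do not depend on the plant, on $x(0)$ or on $c_w$. Since $\Psi=\ell m$, $m=T_{\rm ran}$ and $-\log(1-\theta)\le\theta/(1-\theta)$, every small $\theta$ satisfies

$$\log M+\ell\,\mathbb E'\xi\le0,\qquad m_\theta:=\theta t_{\min}+(1-\theta)\mathbb E'\xi>T.$$

For $r\in(0,1)$, Hölder's inequality yields

$$\mathbb E'\big[(e^{\epsilon_{\rm ref}\xi}V(\xi))^r\big]\le B(r)\big(MV(0)+C_1\bar\alpha\big)^r,\qquad B(r)=\big(\mathbb E'e^{r\ell\xi/(1-r)}\big)^{1-r}.$$

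Let $g=(\epsilon_1-\epsilon_{\rm ref})t_{\min}$. The function $\theta e^{-rg}+(1-\theta)M^rB(r)$ equals 1 at $r=0$, and its derivative there is at most $-\theta g$. Fix $r>0$ so that this function and $e^{-rg}$ are both at most some $\varrho<1$.

If $R\equiv0$ and $w=0$, the test on $V_j$ is always passed. Otherwise put $Z_j=(V_j/R(t_j))^r$, and read $\bar\alpha/c_w$ as zero if $w=0$. Use (6) for fall-back steps, the Hölder estimate for the other steps, and subadditivity of $z\mapsto z^r$. Whether or not the test on $V_j$ is passed, we get

$$\mathbb E[Z_{j+1}\mid u_0,\dots,u_{j-1}]\le\varrho Z_j+C_2(\bar\alpha/c_w)^r.$$

Since $Z_0\le1$, Markov's inequality shows that the test on $V_j$ fails with probability at most $C_3\big(\varrho^j+(\bar\alpha/c_w)^r\big)$. Conditional on passing it, $h_j$ has mean $m_\theta$. This proves (iii).

If $w=0$, the Borel–Cantelli lemma shows that almost surely the test fails only finitely often. The $h_j$ then eventually agree with an i.i.d. sequence of mean $m_\theta$. The strong law of large numbers proves (ii). ∎

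### E. Realization of profiles by plants

Call a profile with slack $\iota>0$ *regular* if $\tau\mapsto(v,y)$ is injective with nonvanishing derivative. If its domain is unbounded, we also require that eventually $y\equiv\bar y$ and $\dot v/v$ is a positive constant. If its domain is bounded, $\bar y>0$ may be chosen freely.

**Lemma 2.** Let (15) hold and let $(v,y)$ be a regular profile. For every sufficiently large integer $p$ and every $\Delta>0$, there is a globally Lipschitz planar plant, independent of $w$, that satisfies Assumption 1 with (16). On the domain of the profile, all its nonzero hold solutions satisfy (3) strictly, and

$$\Big|\log\frac{V(\tau)}{V(0)}-\log v(\tau)\Big|\le\Delta.$$

*Proof.* For $x\ne0$ write $\zeta=e/x\in\mathbb C$ and $f=xF$. Choose $H=(\langle\nabla W,-f\rangle-LW)_+$. Then (2) holds, and (3) holds for all $i$ if $Q(\zeta,F)\le0$, where

$$Q(\zeta,F)=2p\operatorname{Re}F+\bar y\big(-p|\zeta|^{p-2}\operatorname{Re}(\bar\zeta F)-L|\zeta|^p\big)_+^2-\psi(\bar y|\zeta|^{2p}).$$

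The function $Q$ is continuous, and it is convex in $F$.

*Step 1: a background field.* Put $y=\bar y|\zeta|^{2p}$, $\kappa=(-\psi(y))_+$ and $F_0(\zeta)=-\kappa/p$. This field is Lipschitz and compactly supported. Where $\kappa=0$, we have $Q(\zeta,F_0)=-\psi(y)\le0$. Elsewhere

$$Q(\zeta,F_0)\le-\kappa\big(1-\bar y^{1/p}y^{1-1/p}\kappa\big).$$

By (15), $y\kappa\le\max_i(\epsilon_i)_+^2/(4\gamma_i^2)<1$. Also $\bar y^{1/p}y^{1-1/p}\to y$ uniformly on bounded sets. Hence $Q(\zeta,F_0)\le0$ everywhere for large $p$.

*Step 2: a curve in the plane.* Along the profile, put $\rho=(y/\bar y)^{1/(2p)}$ and $d=v^{-1/(2p)}$. We claim that for large $p$,

$$|d-1|<\rho<d+1\qquad(\tau>0). \tag{24}$$

On a bounded time interval there is an $A$ with $|\log v|\le A\tau$ and $\tau^2/A^2\le y/\bar y\le A$. For large $p$ this gives $|d-1|\le A\tau/p$ and $\min\{1,\tau/A\}\le\rho\le A^{1/(2p)}$, which imply (24). On the final part of an unbounded profile, $\rho=1$ and $d$ decreases, so (24) persists.

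By (24), there is a unique $\zeta(\tau)$ in the upper half-plane with $|\zeta|=\rho$ and $|1+\zeta|=d$. It depends diffeomorphically on $(v,y)$. Fix such a $p\ge2$.

*Step 3: finite initial speed.* Near $\tau=0$, the input $q$ is a function of $\rho$ of order $\rho^{-p}$. On this initial piece, replace it in (20) by $\min\{q,S/\rho\}$ with $S$ large. The change affects only a range $\rho\le\rho_S$, where $\rho_S\to0$ as $S\to\infty$. The ratio $\dot v/v$ stays bounded uniformly in $S$, and for small $\rho$,

$$\dot\rho\ge\min\{\rho q,S\}/p,\qquad\text{where }\rho q\to\infty\text{ as }\rho\to0.$$

The modified piece therefore lasts a time $o(1)$. The rest of the profile is delayed by $o(1)$, and its $v$ is multiplied by $1+o(1)$. For large $S$, the curve remains injective and $\log v$ changes by at most $\Delta$.

Inequality (24) also survives. On a fixed small range of $\rho$ we have $\dot\rho>2|\dot d|$ for all large $S$. On the following compact part (24) holds by continuity, and on the final part it holds as before. Near $\rho=0$, the function $d$ is now smooth in $\rho$, with $d(0)=1$ and $|d'(0)|<1$. Since $\cos\arg\zeta=(d^2-1-\rho^2)/(2\rho)$, the curve $\zeta(\tau)$ is smooth up to $\tau=0$, with $\dot\zeta(0)\ne0$.

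*Step 4: extension.* On the curve define $F=-\dot\zeta/(1+\zeta)$. For any $\hat x\ne0$, the functions $x=\hat x/(1+\zeta)$ and $e=\hat x-x=\zeta x$ satisfy

$$\dot x=xF,\qquad V(x)=vV(\hat x),\qquad W^2(e)=yV(x).$$

Hence (20) gives $Q(\zeta,F)\le-\iota$. On the final part of an unbounded profile, $\zeta=\exp(\mathrm i\varphi)$ with $\varphi\uparrow\pi$, and

$$F=\frac{\dot v}{2pv}\big(1-\mathrm i\cot(\varphi/2)\big),$$

which is smooth up to $\varphi=\pi$. In all cases, the closure of the curve is a compact embedded $C^1$ arc on which $F$ is Lipschitz and $Q\le-\iota$.

Extend $F$ to a Lipschitz function $\tilde F$ on $\mathbb C$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals 1 on the arc and has compact support in $\{Q(\zeta,\tilde F(\zeta))<0\}$. By convexity, $F_1=\chi\tilde F+(1-\chi)F_0$ satisfies $Q\le0$ everywhere. Since $F_1$ is Lipschitz and compactly supported, $f(x,e)=xF_1(e/x)$, with $f(0,e)=0$, is globally Lipschitz. Its hold solutions are those constructed above. ∎

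### F. Proof of Theorem 2

Choose $\lambda\in\mathcal I$ and small $\iota,\Delta>0$ with $\Psi(\lambda)+\Delta<(\lambda-\iota+\epsilon_{\rm ref})T$. For small $\iota$ the long profile is regular, because $y$ first increases strictly and $v$ increases strictly afterwards. Lemma 2 and (23) give a plant whose nonzero hold solutions satisfy

$$\log\frac{V(h)}{V(0)}\ge(\lambda-\iota)h-\Psi(\lambda)-\Delta\qquad\text{for all }h\ge0.$$

Summing over $j$ intervals gives

$$(\lambda-\iota+\epsilon_{\rm ref})\,t_j\le j\big(\Psi(\lambda)+\Delta\big)+\log\frac{e^{\epsilon_{\rm ref}t_j}V(x(t_j))}{V(x(0))}.$$

The last term is bounded above by hypothesis, and the claim follows. ∎

### G. Proof of Theorem 3

Choose $\lambda$ in the interior of $\mathcal I$ and $\Delta>0$ with $\Phi(\lambda)+2\Delta<(\lambda+\epsilon_{\rm ref})T$. If $\lambda\le2L$, then $\Phi(\lambda)=\Psi(\lambda)$ and Theorem 2 applies. So let $\lambda>2L$.

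*Step 1: a profile for each interval length.* For every $h\ge0$, some profile with $\iota=0$ satisfies $\log v(h)\ge\lambda h-\Phi(\lambda)$:

- If $h\ge\tau_1(\lambda)$, follow (18) down to $q=0$, pausing at $q=\sigma$ for the time $h-\tau_1(\lambda)$. Then (22) gives equality.
- If $h\le\tau_1(2L)$, take a bounded piece of the long profile for the rate $2L$. Use (23), $\Psi(2L)=\Phi(2L)$ and (17).
- Otherwise $h=\tau_1(\lambda')$ for some $\lambda'\in(2L,\lambda)$. Use the first construction for $\lambda'$, and (17).

These profiles are regular for $0<\iota<2L$. Only injectivity in the first construction needs an argument. Since $y_\lambda$ is symmetric about $\sigma$, a level $y<y^*$ that is visited twice is passed upwards with $q=\sigma+z$ and downwards with $q=\sigma-z$, where $0<z\le\sigma$. By (21), the two passages together change $\log v$ by

$$\frac{2(\lambda-\iota)(1+\sigma y)-4z^2y}{(1+(\sigma+z)y)(1+(\sigma-z)y)}\cdot\frac{|dy|}{2zy}.$$

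This is positive because $\lambda-\iota>2\sigma$. The pause also increases $v$. Hence $v$ is larger at the second visit.

Continue each profile slightly beyond $h$ and give it a small slack. Then $\log v(h')>\lambda h'-\Phi(\lambda)-\Delta$ for all $h'$ near $h$. The long profile for some $\lambda''>\lambda$, with a small slack, satisfies the same inequality for all large $h'$. We let this profile determine $\bar y$. By compactness, finitely many profiles cover all $h\ge0$.

Lemma 2, with a common $p$, now gives finitely many plants $f_1,\dots,f_N$ with the same $V$ and $W$. For each $h$, one of them satisfies

$$\log\frac{V(h)}{V(0)}>\lambda h-\Phi(\lambda)-2\Delta \tag{25}$$

along all its nonzero hold solutions, with $Q<0$ up to time $h$.

*Step 2: one plant for the given mechanism.* Suppose that $x(t_0),\dots,x(t_j)$ have been constructed and are nonzero and distinct. They determine $h_j$. Choose a plant $f_{n_j}$ satisfying (25) for $h_j$, and follow the hold solution of $\beta_jf_{n_j}$ from $x(t_j)$ for the time $h_j$. For $\beta_j\le1$ close to 1, both (25) and $Q<0$ remain true. The curve is injective, so $\beta_j$ can be chosen to make $x(t_{j+1})$ differ from all earlier samples.

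This produces compact arcs in $(x,e)$-space that avoid $\{x=0\}$. They are disjoint, because they lie in the different planes $x+e=x(t_j)$. If some arc violates $V(x(t))\le Ke^{-\epsilon_{\rm ref}t}V(x(0))$, stop there. Otherwise the arcs converge to the origin, since $t_j\to\infty$.

In either case, choose smooth cutoffs $\chi_j$ with values in $[0,1]$, equal to 1 on the $j$th arc. Take their supports disjoint, locally finite away from the origin, and contained in the sets where $\beta_jf_{n_j}$ satisfies $Q<0$. Put

$$f=f_1+\sum_j\chi_j\,(\beta_jf_{n_j}-f_1).$$

This field is locally Lipschitz away from the origin and bounded by a constant times $|x|$. It is therefore continuous and has unique solutions. It satisfies Assumption 1 by convexity of $Q$, and under the mechanism it reproduces the arcs. If the construction did not stop, summing (25) gives

$$(\lambda+\epsilon_{\rm ref})\,t_j\le j\big(\Phi(\lambda)+2\Delta\big)+\log K,$$

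and so $\limsup_jt_j/j\le T$. ∎

### H. Proof of Corollary 1

By (8) and (9),

$$\Psi(\lambda)-\Phi(\lambda)=\int_0^s\Big(\frac{y^*}{1+qy^*}-\frac{y_\lambda(q)}{1+qy_\lambda(q)}\Big)dq.$$

This vanishes for $s=0$. It is positive for $s>0$, because then $y_\lambda(q)<y^*$ for $q<s$. A balanced design attains $T_{\rm ran}$ in (11), which proves the first claim.

Let $n=1$. Then $\mathcal I=(-\epsilon,\mu)$ and $\Phi(\lambda)=(\lambda+\epsilon)T_{\max}$. The ratio defining $T_{\rm det}$ decreases in $\lambda$, which gives its formula. For $\lambda\le2L$ we have $\Psi(\lambda)=(\lambda+\epsilon)m>(\lambda+\epsilon_{\rm ref})m$. A balanced design thus has $\lambda=2L+2s$ with $s>0$. Substituting $1+sy^*=D(s)/(\gamma^2-s^2)$ gives the formula for $T_{\rm ran}$.

Finally, let $\tau\ge T_{\max}$. Use (5) with $\dot q=-D(q)$ from $\infty$ to $0$, pausing at $q=\gamma$ for the time $\tau-T_{\max}$. In the nominal case this gives

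$$\log\frac{V(\tau)}{V(0)}\le-\epsilon T_{\max}+\mu(\tau-T_{\max}),$$

which is at most $-\epsilon_{\rm ref}\tau$ for $\tau\le T_{\rm det}$. Together with (6), this shows that sampling with period $T_{\rm det}$ ensures (4). ∎
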